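# How Many Zero Loadings Does a Component Loss Function Need? Sharp Thresholds for Orthogonal Rotation with Random Zeros and Signs

Claude

*Autonomous unpublished manuscript*

Concave component loss functions (CLFs) are known to recover perfect simple structure. This paper finds how many zero loadings they need when the structure is far from perfect. The setting is orthogonal rotation to a global minimum, with many items and any number of factors. Zeros and signs fall independently at random, and the magnitudes of the loadings are bounded but otherwise arbitrary. For the loss $|\lambda|^q$ with $0<q<2$ the critical fraction of zeros is

$$1-\min\{2/(2+2^{q/2}),\ (E|Z|^q)^{2/(2-q)}\},$$

where $Z$ is standard normal. No nonlinear concave CLF of this order at the origin does better, and all that satisfy a convexity condition do equally well. The critical fraction is $2/3$ for quartimax and for Katz and Rohlf rotation with a fixed bandwidth, about $.518$ for minimum entropy, and tends to $1/3$ as $q\to0$. Below $1/3$ no rotation method of any kind can be guaranteed to work. For powers $q\le1$ and magnitudes bounded away from zero, recovery above the critical fraction is exact, with high probability, from a number of items proportional to the number of factors. The main step is a sharp Khinchin inequality for three point variables and all $0<q<2$.

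Key words: Factor analysis, component loss criteria, hyperplane count, Khinchin inequality, minimum entropy, quartimax, simple structure.

## 1 Introduction

Thurstone (1947) proposed choosing factors so that many loadings vanish, and asked when this determines them. Katz and Rohlf (1974) turned his hyperplane count into a smooth criterion. Jennrich (2004) studied all criteria that add up a loss over the individual loadings, and asked how the shape of the loss governs the behavior of the method. He proved that every concave CLF is minimized by perfect simple structure. This does not separate one concave CLF from another, although his examples do. In one of them minimum entropy finds a Thurstone simple structure that quartimax misses, and he suggested that the infinite slope of the entropy CLF at the origin was responsible. Jennrich (2006) and Liu, Wallin, Chen and Moustaki (2023) went on to losses with a sharper cusp, the powers $|\lambda|^q$ with $q\le1$.

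Here the question is answered in a model with random zeros and signs and arbitrary bounded magnitudes. A CLF is rated by the fraction of zeros it needs to make the true loadings its global minimizer. For a broad family of CLFs, including quartimax, entropy, the Katz and Rohlf losses and the powers below two, we find this fraction exactly. It depends only on the behavior of the loss at the origin.

The results support Jennrich's suggestion. In this model no nonlinear concave CLF with a finite slope at the origin improves on entropy, and entropy strictly improves on quartimax. Sharper cusps improve on entropy, and in the limit they reach the best fraction available to any method at all.

Everything rests on one moment inequality, stated in Section 3.1 and proved in the Appendix. Related work is described in Section 6.

## 2 Rotation of loadings with random zeros

Let $k\ge2$ and $0<\theta\le1$, and let $\xi_1,\xi_2,\dots$ be independent with

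$$P(\xi_r=1)=P(\xi_r=-1)=\theta/2,\qquad P(\xi_r=0)=1-\theta .$$

Let $a=(a_1,\dots,a_k)$ be a bounded nonnegative random vector, independent of the $\xi_r$, with $P(a_r>0)>0$ for each $r$. Its components may be dependent and differently distributed. The rows of the true $p$ by $k$ loading matrix $\Lambda_0$ are independent copies of

$$\lambda=(a_1\xi_1,\dots,a_k\xi_k).$$

We call $\theta$ the density. The investigator is given $A=\Lambda_0T_0$ for an unknown orthogonal $T_0$. Rows are not normalized. A typical item may load on about $\theta k$ factors.

A CLF is a continuous function $h$ on $[0,\infty)$, and we may take $h(0)=0$. Its criterion is $Q(\Lambda)=\sum\sum h(\lambda_{ir}^2)$. For orthogonal $T$ put

$$\bar Q(T)=E\sum_r h\big((\lambda T)_r^2\big).$$

We say that $h$ *succeeds* at density $\theta$ if, for every $k$ and every distribution of $a$, the minimizers of $\bar Q$ are exactly the signed permutation matrices. It *fails* if $\bar Q(T)<\bar Q(I)$ for some $k$, $a$ and $T$. It has *threshold* $\theta^*$ if it succeeds at all $\theta<\theta^*$ and fails at all $\theta>\theta^*$.

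By the uniform law of large numbers, $Q(\Lambda_0T)/p\to\bar Q(T)$ uniformly in $T$, almost surely, as $p\to\infty$. Thus when $h$ succeeds, the transformations that minimize the criterion converge to the true one, up to the order and signs of the factors. When it fails, there is a model in which they stay away from the true one. Both statements remain valid if $A$ is observed with errors that tend uniformly to zero.

## 3 Component loss functions and their thresholds

### 3.1 A moment inequality

Let $\mu_q=E|Z|^q=2^{q/2}\Gamma((q+1)/2)/\sqrt\pi$, and for $0<q<2$ define

$$\theta_q=\min\left\{\frac{2}{2+2^{q/2}},\ \mu_q^{2/(2-q)}\right\}.\tag{1}$$

Both terms decrease with $q$, the second because $\log\mu_q$ is convex and vanishes at $q=2$. As $q\to0$, $\theta_q\to2/3$. As $q\to2$, $\theta_q$ decreases to

$$\theta_2=\exp(-EZ^2\log Z^2)=2e^{\gamma-2}=.482\ldots,$$

where $\gamma$ is Euler's constant. We also set $\theta_4=1/3$.

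**Theorem 1:** Let $0<q<2$. The inequality

$$E\Big|\sum_{j=1}^n b_j\xi_j\Big|^q\ \ge\ \theta\Big(\sum_{j=1}^n b_j^2\Big)^{q/2}\tag{2}$$

holds for all $n$ and all real $b_j$ if and only if $\theta\le\theta_q$.

**Proof:** Let $S_n=(\xi_1+\dots+\xi_n)/\sqrt n$. Then

$$E|S_2|^q=2^{-q/2}\theta\,[2(1-\theta)+2^{q-1}\theta],\qquad \lim_n E|S_n|^q=\theta^{q/2}\mu_q.\tag{3}$$

These are at least $\theta$ exactly when $\theta$ is at most the first and the second term of (1), respectively. This gives necessity.

The Appendix proves (2) for $\theta=\theta_q$. For smaller $\theta$ write

$$\xi_j=\delta_j\xi_j^*,\tag{4}$$

where the $\xi_j^*$ have density $\theta_q$ and the $\delta_j$ are independent zero-one variables with mean $\eta=\theta/\theta_q$. If $\sum b_j^2=1$, conditioning on $\delta$ shows that the left side of (2) is at least $\theta_qE(\sum b_j^2\delta_j)^{q/2}\ge\theta_q\eta=\theta$. ∎

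The two terms in (1) correspond to mixing two factors and to mixing a great many. Numerically, the first is the smaller for $q$ below about $1.56$ and the second above it.

### 3.2 Enough zeros

Let $g_q(u)=u^{q/2-1}$ for $0<q<2$, and let $g_2(u)=-\log u$ and $g_4(u)=-u$. For these $q$, say that a concave CLF is of *class $q$* if

$$h(u)/u=G(g_q(u)),\qquad u>0,$$

with $G$ convex and strictly increasing. Rescaling $h$ by a positive constant or adding a multiple of $u$ does not change its class.

The choice $G(z)=z$ gives the powers $u^{q/2}$, the entropy CLF $-u\log u$, and the quartimax CLF $-u^2$. There are two further sources of examples.

* If $h'$ is convex and strictly decreasing, then so is $h(u)/u=\int_0^1h'(su)\,ds$, and $h$ is of class 4. This covers the Katz and Rohlf CLF $1-e^{-u/b^2}$ and the smoothed absolute value $\sqrt{u+b^2}-b$.
* Suppose $h(\lambda^2)=\rho(|\lambda|)$, where $\rho'$ is nonnegative, nonincreasing and convex, with $0<\rho'(0)<\infty$. Then $f(x)=\rho(x)/x$ is positive, nonincreasing and convex. Hence $G(z)=zf(1/z)$ is convex and strictly increasing, and $h$ is of class 1. This covers $\log(1+|\lambda|/b)$, $1-e^{-|\lambda|/b}$, and the minimax concave penalty (MCP) of Zhang (2010).

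**Theorem 2:** A CLF of class $q$, where $0<q\le2$ or $q=4$, succeeds at every density $\theta<\theta_q$.

**Proof:** First take variables $\xi_j^*$ of density $\theta_q$ and a unit vector $b$, and put $U=(\sum b_j\xi_j^*)^2$. Since $EU=\theta_q$, the formula $E^*f(U)=E[Uf(U);U>0]/\theta_q$ defines an expectation. We claim that

$$E^*g_q(vU)\ge g_q(v),\qquad v>0.\tag{5}$$

For $q<2$ this is Theorem 1. For $q=2$, Theorem 1 gives $E(U^{s/2}-U)\ge0$ for every $s<2$, because $\theta_2\le\theta_s$. Dividing by $2-s$ and letting $s\to2$ gives $EU\log U\le0$, which is (5). For $q=4$ it follows from $EU^2=\theta_4\sum b_j^4+3\theta_4^2(1-\sum b_j^4)=\theta_4$.

By Jensen's inequality and (5),

$$Eh(vU)=\theta_qv\,E^*G(g_q(vU))\ge\theta_qh(v).\tag{6}$$

Now let $\theta<\theta_q$, use (4), and put $x_j=a_j^2\delta_j$. Apply (6) to each column of $T$, conditionally on $a$ and $\delta$, and then use the concavity of $h$:

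$$\bar Q(T)\ \ge\ \theta_qE\sum_rh\Big(\sum_jt_{jr}^2x_j\Big)\ \ge\ \theta_qE\sum_r\sum_jt_{jr}^2h(x_j)\ =\ \bar Q(I).\tag{7}$$

If $T$ is not a signed permutation, then $0<t_{jr}^2<1$ for some $j$ and $r$. With positive probability $x_j$ is the only nonzero component of $x$. On that event $h(t_{jr}^2x_j)>t_{jr}^2h(x_j)$, because $h(u)/u$ is strictly decreasing. The second inequality in (7) is therefore strict. ∎

### 3.3 Too few zeros

The converse does not need the convexity condition.

**Theorem 3:** Let $h$ be a concave CLF that is not linear.

(a) If $h(u)=O(u^{q/2})$ as $u\to0$, where $0<q<2$, then $h$ fails at every $\theta>\theta_q$.

(b) If $h$ has a finite slope at the origin, or more generally if $h(u)=O(u^{q/2})$ for all $q<2$, then $h$ fails at every $\theta>\theta_2$.

(c) If $h''(0)$ exists and is negative, then $h$ fails at every $\theta>1/3$.

**Proof:** Let $k$ be a power of two, let $T$ be a Hadamard matrix divided by $\sqrt k$, and let every $a_r$ equal $\sqrt u$. Then

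$$\bar Q(T)-\bar Q(I)=k\,[Eh(uS_k^2)-\theta h(u)].\tag{8}$$

For (a), use (3) to choose $k$ with $\kappa=E|S_k|^q/\theta<1$. Suppose that (8) is nonnegative for all $u$. Let $g(u)=h(u)/u$, which is nonincreasing. Let $W_1,W_2,\dots$ be independent with $P(W_i=w)=wP(S_k^2=w)/\theta$. Then $g(u)\le Eg(uW_1)$, and by iteration

$$g(u)\le Eg(uW_1\cdots W_n).$$

For each $M>0$ the hypothesis provides a constant $C_M$ such that $g(v)\le g(M)+C_Mv^{q/2-1}$ for all $v>0$. Since $EW_i^{q/2-1}=\kappa$,

$$g(u)\le g(M)+C_Mu^{q/2-1}\kappa^n.$$

Letting $n\to\infty$ gives $g(u)\le g(M)$ for all $u$ and $M$. Thus $h$ is linear, a contradiction.

Part (b) follows by letting $q\to2$. For (c) take $k=2$. Then $ES_2^4=(\theta+3\theta^2)/2>\theta$, and (8) equals $h''(0)(ES_2^4-\theta)u^2+o(u^2)$, which is negative for small $u$. ∎

Theorems 2 and 3 together give the thresholds in Table 1. In particular, every CLF of class $q<2$ that is $O(u^{q/2})$ at the origin has threshold $\theta_q$.

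Table 1: Thresholds and critical fractions of zeros. The parameter $b>0$ is arbitrary but fixed.

| CLF | threshold | fraction of zeros |
|---|---|---|
| quartimax, Katz and Rohlf, smoothed absolute value | $1/3$ | .667 |
| minimum entropy | $2e^{\gamma-2}$ | .518 |
| $\lvert\lambda\rvert^{3/2}$ | $2/(2+2^{3/4})$ | .457 |
| $\lvert\lambda\rvert$, $\log(1+\lvert\lambda\rvert/b)$, MCP | $2-\sqrt2$ | .414 |
| $\lvert\lambda\rvert^{1/2}$ | $2/(2+2^{1/4})$ | .373 |
| limit of $\lvert\lambda\rvert^q$ as $q\to0$ | $2/3$ | .333 |

## 4 A limit for all rotation methods

As $q\to0$ the power CLF tends to the indicator of a nonzero loading, which defines Thurstone's hyperplane count. By Theorem 2, every density below $2/3$ can be handled by a small enough power. No method, whether or not it is based on a criterion, can go further.

**Theorem 4:** Let $\theta>2/3$ and $k\ge2$. There is a distribution of $a$ with the following property. For every $p$ and every rule that computes a rotation $\hat T$ from $A$, there is a $T_0$ for which, with probability at least $1/2$, $T_0\hat T$ has Frobenius distance at least $1/2$ from all signed permutations.

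**Proof:** Let $\kappa=2(1-\theta)/\theta<1$ and let $a_r=1$ for $r>2$. Give $(a_1,a_2)$ the value $2^{-n/2}(1,1)$ with weight $\kappa^n$, for $n=0,1,\dots$. Give it each of the values $(\sqrt2,0)$ and $(0,\sqrt2)$ with weight $\theta/2$. The weights have a finite sum, and we take probabilities proportional to them.

The nonzero values of $(\lambda_1,\lambda_2)$ lie on the circles of radius $2^{(1-n)/2}$. On circle $n$ the four diagonal points have total weight $\theta^2\kappa^n$. The four points on the axes have total weight $2\theta(1-\theta)\kappa^{n-1}=\theta^2\kappa^n$ if $n\ge1$, and $\theta^2$ if $n=0$. So the eight points on each circle are equally likely.

It follows that the law of $\lambda$ is unchanged by the $45^\circ$ rotation $T_1$ of the first two factors. Hence $\hat T$ has the same distribution under $T_0=I$ and $T_0=T_1$. The distance from $T_1$ to the signed permutations is $(4-2\sqrt2)^{1/2}>1$. Thus $\hat T$ and $T_1\hat T$ cannot both be within $1/2$ of that set, and one of the two events has probability at most $1/2$. ∎

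## 5 Exact recovery from finitely many items

**Theorem 5:** Let $0<q\le1$, $\theta<\theta_q$, and $0<\beta\le a_r\le1$ for all $r$. There are positive constants $C$ and $c$, depending only on $q$, $\theta$ and $\beta$, such that the following holds when $p\ge Ck$. With probability at least $1-e^{-cp}$, every rotation of $A$ that minimizes $\sum\sum|\lambda_{ir}|^q$ equals $\Lambda_0$ up to the order and signs of its columns.

**Proof:** For a unit vector $t$ let

$$H(\lambda,t)=|\lambda\cdot t|^q-\sum_lt_l^2|\lambda_l|^q.$$

Summing $H$ over the rows of $\Lambda_0$ and the columns of $T$ gives $Q(\Lambda_0T)-Q(\Lambda_0)$. It therefore suffices to show that the average of $H$ over the rows is positive for every $t$ off the coordinate axes. After a sign change, write $t=\tau e_j+\rho w$, where $\tau=\max|t_l|$, $w$ is a unit vector with $w_j=0$, and $\rho=(1-\tau^2)^{1/2}>0$.

As in (7), $EH\ge\theta_qE\Delta$, where

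$$\Delta=\Big(\sum t_l^2x_l\Big)^{q/2}-\sum t_l^2x_l^{q/2}\ge0.$$

Restricting to the event $\delta_j=0$ gives $E\Delta\ge\eta(1-\eta)\beta^q(\rho^q-\rho^2)$. Also $x^{q/2}$ is strongly concave on $[0,1]$, so $\Delta$ is at least a positive multiple of $\sum\sum t_l^2t_m^2(x_l-x_m)^2$. The mean of this sum is at least $2\eta(1-\eta)\beta^4(1-\sum t_l^4)$, and $1-\sum t_l^4\ge\rho^2$. Using the first bound for $\rho^2\le1/2$ and the second otherwise gives

$$EH/\rho^q\ge c_1>0,$$

with $c_1$ independent of $k$ and $t$.

It remains to show that the row averages of $H/\rho^q$ are uniformly close to their means. With $s=\tau/\rho$, $H/\rho^q$ is the sum of

$$f(s,w)=|s\lambda_j+\lambda\cdot w|^q-|s\lambda_j|^q$$

and a linear combination of the $|\lambda_l|^q$ whose coefficients have absolute sum at most 2. Hoeffding's inequality for the $k$ columns controls the linear combination.

The variables $y=\lambda\cdot w$ are sub-Gaussian with an absolute constant, and $|f|\le1+|y|$. So for fixed $j$, $s$ and $w$, the row average of $f$ is within $\epsilon$ of its mean except with probability $2e^{-c_2\epsilon^2p}$. For $p\ge k$, the row average of $y^2$ is bounded by an absolute constant, uniformly in $w$, except with probability $2e^{-p}$ (Vershynin, 2018, Chapter 4). Moreover

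$$|f(s,w)-f(s',w')|\le|\lambda\cdot(w-w')|^q+2|s-s'|^q.$$

Since $|\lambda_j|$ is zero or lies in $[\beta,1]$, $f$ converges as $s\to\infty$, uniformly for bounded $y$. Together with $|f|\le|y|^q$, this gives an $s_\epsilon$ such that $|f(s,w)-f(s_\epsilon,w)|\le\epsilon(1+y^2)$ for all $s\ge s_\epsilon$.

Thus a net of at most $C_\epsilon^k$ triples $(j,s,w)$ controls all the averages and means to within a constant multiple of $\epsilon$. Take $\epsilon$ small relative to $c_1$ and apply a union bound. ∎

## 6 Some related results

Models with random zeros are standard in dictionary learning (Spielman, Wang and Wright, 2012). Zhai et al. (2020) and Shen et al. (2020) show that maximizing powers above two recovers the rotation when the nonzero entries are normal. Rohe and Zeng (2023) show that varimax identifies independent leptokurtic columns. The quartimax threshold in Table 1 is this familiar kurtosis condition and is included for comparison. Liu et al. (2023) prove consistency of oblique power rotation under the assumption that the true loadings are the unique minimizer. Theorem 2 supplies such a condition in the orthogonal case. Dallakyan and Pourahmadi (2026) give an algorithm for the orthogonal problem.

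Theorem 1 belongs to the theory of sharp Khinchin inequalities. When $\theta=1/2$, $\xi_j$ is the average of two random signs, and (2) for $q\le1.847\ldots$ follows from Haagerup (1981). Havrilla and Tkocz (2021) prove (2) for $\theta\le1/2$ when $q=1$ (see also Oleszkiewicz, 1999) and when $q=1.847\ldots$. They note that $\theta\le2-\sqrt2$ is necessary for $q=1$, expect it to be sufficient, and leave the other exponents in $(1,2)$ open in their setting. Theorem 1 gives the exact range of $\theta$ for three point variables and every $0<q<2$.

The proof starts from Haagerup's integral and uses the comparison of distribution functions introduced by Nazarov and Podkorytov (2000). The new parts are the analysis of the crossing in Lemma 1 and the treatment of a dominant coefficient in Lemma 3.

## 7 Discussion

In the model studied here, the zeros that a CLF of the above classes needs can be read from its behavior at the origin. The powers are the best concave CLFs of their order, and in the limit they are the best of all rotation methods. Entropy is at least as good as every nonlinear concave CLF with finite slope.

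The thresholds are worst cases over the magnitudes. A Katz and Rohlf bandwidth chosen to suit a particular data set may do better than Table 1 indicates. The results also concern global minima and do not say how many random starts are needed to find them. Independence of the zeros and randomness of the signs are used throughout. Predominantly positive loadings, Kaiser normalization and oblique rotation are not covered.

## Appendix

We prove (2) for $\theta=\theta_q$. Put $\nu=1-q/2$, $\alpha=2\theta$ and $\phi(t)=Ee^{it\xi_1}=1-\alpha\sin^2(t/2)$. By (1) and (3),

$$\frac{\theta}{1-\theta}\le2^\nu,\qquad 2(1-\theta)+2^{q-1}\theta\ge2^{q/2},\qquad L:=\frac{\theta^\nu}{\mu_q}\le1.\tag{9}$$

For a symmetric variable $X$ with characteristic function $\phi_X$ we use the standard formula

$$E|X|^q=c_q\int_0^\infty\frac{1-\phi_X(t)}{t^{q+1}}\,dt,\qquad c_q=\frac{q\,2^{q/2}\mu_q}{\Gamma(\nu)}.\tag{10}$$

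### A single crossing

For $u>0$ let

$$N(u)=q\int_0^\infty I\big(|1-\alpha\sin^2x|<e^{-u}\big)\,\frac{dx}{x^{q+1}},\qquad R(u)=(u/\alpha)^{q/2}N(u).$$

**Lemma 1:** There is a $u^*\in[0,\infty]$ such that $R\ge L$ on $(0,u^*)$ and $R\le L$ on $(u^*,\infty)$.

**Proof:** Let $u_1=-\log|1-\alpha|$, which is infinite if $\alpha=1$. When $\alpha>1$ put $\omega=(1-\theta)/\theta$. Then

$$\alpha=2/(1+\omega),\qquad u_1=2\operatorname{artanh}\omega,\qquad\omega\ge2^{-\nu}.$$

*Step 1. The derivative for $u<u_1$.* Define $x\in(0,\pi/2)$ by $1-\alpha\sin^2x=e^{-u}$. Write $w=\sin^2x$, $\sigma=\sin x\cos x$ and $x_n=x+n\pi$. Then $w$ ranges over $(0,1)$ if $\alpha\le1$ and over $(0,\omega)$ if $\alpha>1$. We have

$$N=\sum_{n\in\mathbb Z}x_n|x_n|^{-q-1},\qquad\frac{dN}{dx}=-qW,\qquad W=\sum_{n\in\mathbb Z}|x_n|^{-q-1},$$

where the terms $n$ and $-n-1$ of the first sum are paired. In particular $R(0+)=1$. Differentiation gives

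$$\frac{d\log R}{dx}=\frac{qw}{\sigma}\,(V-P),\qquad V=\frac{1-\sigma W/N}{w},\qquad P=\frac{1-(1-w)B(\alpha w)}{w},\tag{11}$$

where

$$B(z)=\frac{-z}{(1-z)\log(1-z)}=\int_0^1(1-z)^{-s}\,ds.$$

We regard $V$ and $P$ as functions of $w$.

*Step 2. The function $P$.* The Taylor coefficients of $B$ are $B_j=\int_0^1s(s+1)\cdots(s+j-1)\,ds/j!$. For each $s$ the integrand is a decreasing log-convex sequence, and so $B_j$ is one too. Now

$$P(w)=\sum_{j\ge0}(B_j-\alpha B_{j+1})\alpha^jw^j.$$

If $\alpha\le1$, all coefficients are positive, and $P$ is positive and increasing.

If $\alpha>1$, the coefficients change sign at most once, from plus to minus. A power series $f$ with this pattern satisfies $wf'\le Jf$, where $J$ is the index of its first negative coefficient. Hence $w^{-J}f$ is nonincreasing. Apply this to $P$. Since $(1-\omega)B(\alpha\omega)=2\omega/u_1<1$, we have $P(\omega)>0$, and so $P>0$ on $(0,\omega]$. Apply it next to $P'$. This shows that $P$ is increasing on an initial interval, possibly empty, and concave on the rest of $(0,\omega)$.

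*Step 3. The function $V$.* For $y>0$ let $D=\sinh^2y$ and $K=\sinh(2y)/(2y)>1$. The partial fraction expansion of $\cot(x+iy)$ gives

$$\sum_n\frac1{x_n^2+y^2}=\frac{K}{D+w},\qquad\sum_n\frac{x_n}{x_n^2+y^2}=\frac{\sigma}{D+w}.\tag{12}$$

If $q<1$, then $|x|^{-q-1}$ is a positive multiple of $\int_0^\infty y^{-q}(x^2+y^2)^{-1}dy$. Sum over $n$, which Fubini's theorem allows for the paired terms. This shows that $\sigma W-N$ is a positive multiple of $\int y^{-q}(K-1)(D+w)^{-1}dy$, so $V<0$. If $q=1$, then $N=\cot x$ and $W=1/w$, so $V=0$.

If $1<q<2$, then $|x|^{-q-1}$ is a positive multiple of $\int_0^\infty y^{-q}[x^{-2}-(x^2+y^2)^{-1}]\,dy$. Now (12) gives

$$V=E_w\chi,\qquad\chi(y)=\frac{K-1}{D}=\sum_{n\in\mathbb Z}\frac{2n^2\pi^2}{(y^2+n^2\pi^2)^2},$$

where $E_w$ is expectation under the density proportional to $y^{-q}D/(D+w)$ on $(0,\infty)$. Both $\chi$ and $\zeta=1/(D+w)$ are strictly decreasing in $y$. Differentiating in $w$,

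$$V'=-\operatorname{Cov}_w(\chi,\zeta)<0,\qquad V''=2E_w\big[\chi\,(\zeta^2-\zeta E_w\zeta-\operatorname{Var}_w\zeta)\big].$$

The quadratic in $\zeta$ has mean zero and changes sign once on $\zeta>0$, from minus to plus. Since $\chi$ increases with $\zeta$, $V''\ge0$. So $V$ is decreasing and convex.

*Step 4. If $\alpha>1$, then $R$ decreases for $u>u_1$.* Put $\epsilon=e^{-u}$ and change variables to $z=1-\alpha\sin^2x$, with $0<x<\pi/2$. Then

$$N=\int_{-\epsilon}^{\epsilon}f(z)\,dz,\qquad f=\frac{qW}{2\alpha\sigma}.$$

The function $W$ is an even power series with positive coefficients in $\pi/2-x=\arcsin(\cos x)$. Hence $f$ is $1/\cos x$ times a power series in $\cos^2x$ with positive coefficients. It is therefore convex in $\log\cos x$, and its maximum over $[-\epsilon,\epsilon]$ occurs at an endpoint. Thus

$$N\le2\epsilon\,[f(\epsilon)+f(-\epsilon)]=-2\,dN/du,$$

and $d\log R/du\le q/(2u)-1/2$. This is negative, because $u_1>2\omega\ge2^{q/2}\ge q$.

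*Step 5. If $\alpha>1$ and $1<q<2$, then $R(u_1)<L$.* Let $W_q=2\sum_{n\ge0}((n+\tfrac12)\pi)^{-q-1}$ be the value of $W$ at $\pi/2$. As $x\to\pi/2$ we have $N/\cos x\to qW_q$ and $V\to1-1/q$. Since $V$ is decreasing,

$$\frac{d}{dx}\log\frac{N\sin^qx}{\cos x}=\frac w\sigma\,(qV-q+1)\ge0,$$

and so $N\le qW_q\cos x/\sin^qx$. Use this at $w=\omega$, and put $v=\operatorname{artanh}\omega$. Then

$$\frac{R(u_1)}{L}\ \le\ qW_q\cdot v(1+\omega)\sqrt{1-\omega}\cdot\frac{\mu_q}{\omega\,(v/\omega)^\nu}.\tag{13}$$

We bound the three factors in turn.

* $W_q$ is log-convex in $q$, with $W_1=1$, $W_{3/2}<.7143$ and $W_2<.5428$. Thus $qW_q\le q(.7143)^{2q-2}$ on $[1,3/2]$ and $qW_q\le.7143\,q(.5428/.7143)^{2q-3}$ on $[3/2,2]$. The maxima of these bounds are below $1.072$ and $1.091$.
* As a function of $v$, with $\omega=\tanh v$, the second factor has the decreasing logarithmic derivative $1/v+1/2-3\omega/2$. This is positive at $v=1.27$ and lies in $(-.004,0)$ at $v=1.28$, where the factor is $.9002\ldots$. So the factor is always below $.901$.
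* Log-convexity gives $\mu_q\le(2/\pi)^\nu$. Also $\omega\ge2^{-\nu}>2^{-1/2}$, which implies $v/\omega>1.246$. The third factor is therefore at most $(4/(1.246\pi))^{1/2}<1.011$.

The product of these bounds is less than $.994$.

*Step 6. Conclusion.* Recall that $R(0+)=1\ge L$. If $\alpha<1$, then $R=0$ beyond $u_1$. If $\alpha>1$, then $R$ is continuous at $u_1$.

For $q\le1$, (11) and Steps 2 to 4 show that $R$ is nonincreasing. For $q>1$ and $\alpha\le1$, $V-P$ is decreasing, so $R$ first increases and then decreases.

For $q>1$ and $\alpha>1$, $V-P$ is first decreasing and then convex, so it is negative on a single interval. On $(0,u_1)$, $R$ therefore increases, decreases and increases again, where some of these phases may be absent. It is below $L$ during the last phase by Step 5, and beyond $u_1$ by Step 4. The assertion follows in every case. ∎

### Coefficients that are spread out

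**Lemma 2:** Let $s_0=1$ if $\theta\le1/2$ and $s_0=2$ otherwise. Then (2) holds if $\sum b_j^2=1$ and every $b_j^2\le1/s_0$.

**Proof:** Discard the zero coefficients and define

$$F(s)=c_q\int_0^\infty\frac{1-|\phi(t/\sqrt s)|^s}{t^{q+1}}\,dt.$$

The weighted arithmetic-geometric mean inequality gives $\prod\phi(b_jt)\le\sum b_j^2|\phi(b_jt)|^{1/b_j^2}$. By (10), the left side of (2) is at least $\sum b_j^2F(b_j^{-2})$. It suffices to show that $F(s)\ge\theta$ for $s\ge s_0$.

If $\theta\le1/2$, then $\phi\ge0$ and $F(1)=\theta$. In all cases $F(2)=E|S_2|^q\ge\theta$. So $F(s_0)\ge\theta$. Substituting $t=2x\sqrt s$ and integrating over level sets gives

$$F(s)-\theta=\frac{\theta^{q/2}\mu_q\,s^\nu}{\Gamma(\nu)}\int_0^\infty e^{-su}u^{-q/2}\,[R(u)-L]\,du.$$

If $u^*=\infty$ in Lemma 1, the integral is nonnegative. Otherwise $e^{su^*}$ times the integral is nondecreasing in $s$, and it is nonnegative at $s_0$. ∎

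This proves (2) when $\theta\le1/2$. For $\theta>1/2$ we use induction on $n$, the case $n=1$ being an equality. By Lemma 2, only a coefficient that carries more than half of $\sum b_j^2$ needs attention. After rescaling, the next lemma completes the induction.

### A dominant coefficient

**Lemma 3:** Let $\theta>1/2$ and $c>1$. Let $Y=\sum_{j\ge2}b_j\xi_j$ with $\sum_{j\ge2} b_j^2=1$, and suppose $E|Y|^q\ge\theta$. Then

$$E|c\xi_1+Y|^q\ge\theta(1+c^2)^{q/2}.$$

**Proof:** By symmetry,

$$E|c\xi_1+Y|^q=(1-\theta)E|Y|^q+\theta E|c+Y|^q.\tag{14}$$

*Case 1: $q\le1$.* For all real $y$,

$$\tfrac12\big(|c+y|^q+|c-y|^q\big)\ge c^q-(1-2^{q-1})|y|^q.$$

For $|y|\le c$, the left side divided by $c^q$ is a power series in $(y/c)^2$ whose nonconstant coefficients are nonpositive and sum to $2^{q-1}-1$. The bound follows since $(y/c)^2\le|y/c|^q$. For $|y|\ge c$ the left side increases with $|y|$ and the right side does not.

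By (9), expression (14) is then at least

$$\theta c^q+(1-2\theta+2^{q-1}\theta)E|Y|^q\ge\theta(c^q+2^{q/2}-1).$$

This suffices, because $(1+c^2)^{q/2}-c^q$ decreases with $c$.

*Case 2: $q>1$ and $c\ge2$.* For independent random signs $\varepsilon_j$ and $1<q\le2$, the hypercontractive inequality of Bonami (1970) gives

$$E\Big|c+\sum d_j\varepsilon_j\Big|^q\ge\Big(c^2+(q-1)\sum d_j^2\Big)^{q/2}.$$

Apply it conditionally on the $|\xi_j|$. Since $\sum_{j\ge2} b_j^2\xi_j^2$ lies in $[0,1]$ and has mean $\theta$, concavity gives

$$E|c+Y|^q\ge(1-\theta)c^q+\theta(c^2+q-1)^{q/2}.$$

The slope of $x^{q/2}$ is at most $(1-\nu)4^{-\nu}$ for $x\ge4$. Hence

$$(1+c^2)^{q/2}-E|c+Y|^q\le(1-\nu)4^{-\nu}(1-\theta+2\nu\theta).$$

By (14) it is enough that the right side be at most $1-\theta$. This follows from $\theta/(1-\theta)\le2^\nu$ and

$$(1-\nu)(2^{-\nu}+2\nu)\le(1-\nu)(1+3\nu/2)\le1+\nu/2\le2^\nu.$$

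*Case 3: $q>1$ and $c<2$.* Let $X=c\xi_1$, and let $X'$ and $Y'$ be independent copies of $X$ and $Y$. Lemma 2 applies to $(X+X')/(c\sqrt2)$ and to $(Y+Y')/\sqrt2$. Insert the identity

$$1-\phi_X\phi_Y=\tfrac12(1-\phi_X^2)+\tfrac12(1-\phi_Y^2)+\tfrac12(\phi_Y-\phi_X)^2$$

into (10). This gives

$$E|X+Y|^q\ge\theta\,2^{q/2}\,\frac{c^q+1}{2}+\mathcal E,\qquad\mathcal E=\frac{c_q}2\int_0^\infty\frac{(\phi_Y(t)-\phi(ct))^2}{t^{q+1}}\,dt.$$

Put $m=(c+1)/2$ and $r=(c-1)/(c+1)<1/3$. We have $(1+r^2)^{q/2}\le1+qr^2/2$ and $\tfrac12[(1+r)^q+(1-r)^q]\ge1+q(q-1)r^2/2$. It therefore suffices to show that

$$\mathcal E\ge\theta\,2^{q/2}m^qr^2q\nu.\tag{15}$$

By (9), $\theta<2-\sqrt2$, so $\phi>0$ on $[0,3\pi/4]$. With $\sin^2x_0=1/\alpha$, the product formula for the sine gives

$$\phi(t)=\prod_{n\in\mathbb Z}\Big(1-\frac{t^2}{4(x_0+n\pi)^2}\Big).$$

Since $1-b^2z\ge(1-z)^{b^2}$ for $z,b^2\in[0,1]$, it follows that $\phi_Y\ge\phi$ on $[0,3\pi/4]$. Hence for $\tau=mt\le3\pi/4$,

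$$\phi_Y(t)-\phi(ct)\ge\phi(t)-\phi(ct)=2\theta\sin\tau\sin r\tau\ge6\theta r\sin\tau\sin(\tau/3).$$

Let $\psi(\tau)=9\sin^2\tau\sin^2(\tau/3)$ on $[0,3\pi/4]$, and let $\psi=0$ beyond. Then

$$\mathcal E\ge2c_q\theta^2r^2m^q\int_0^\infty\psi(\tau)\tau^{-q-1}d\tau.$$

We claim that

$$\int_0^\infty\psi(\tau)\tau^{-q-1}d\tau\ \ge\ \int_0^\infty\tau^4e^{-\tau^2/2}\tau^{-q-1}d\tau=2^\nu\Gamma(1+\nu).\tag{16}$$

On $(0,3\pi/4]$, $\log[\psi(\tau)/(\tau^4e^{-\tau^2/2})]$ is a power series in $\tau^2$ whose first term is $7\tau^2/54$ and whose later coefficients are all negative. So $\psi(\tau)-\tau^4e^{-\tau^2/2}$ changes sign once on $(0,\infty)$, from plus to minus. As $\tau^{1-q}$ is decreasing, (16) follows from its analogue for $q=1$. There the left side is at least

$$\int_0^{3\pi/4}(1-\tau^2/27)\sin^2\tau\,d\tau=1.300\ldots,$$

and the right side is $\sqrt{\pi/2}=1.253\ldots$.

Combining (16) with the value of $c_q$ gives $\mathcal E\ge4\theta^2\mu_qm^qr^2q\nu$. Finally, by (9) and $\theta>1/2$,

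$$4\theta\mu_q\ge4\theta^{1+\nu}\ge2^{q/2}.$$

This proves (15), and with it Lemma 3 and Theorem 1. ∎

## 8 References

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier, 20*, 335–402.

Dallakyan, A., and Pourahmadi, M. (2026). Sparse factor rotation on the manifold of orthogonal matrices. arXiv:2612.27856.

Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Mathematica, 70*, 231–283.

Havrilla, A., and Tkocz, T. (2021). Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. *Israel Journal of Mathematics, 246*, 281–297.

Jennrich, R. I. (2004). Rotation to simple loadings using component loss functions: The orthogonal case. *Psychometrika, 69*, 257–273.

Jennrich, R. I. (2006). Rotation to simple loadings using component loss functions: The oblique case. *Psychometrika, 71*, 173–191.

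Katz, J. O., and Rohlf, F. J. (1974). Functionplane: A new approach to simple structure rotation. *Psychometrika, 39*, 37–51.

Liu, X., Wallin, G., Chen, Y., and Moustaki, I. (2023). Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika, 88*, 527–553.

Nazarov, F. L., and Podkorytov, A. N. (2000). Ball, Haagerup, and distribution functions. In *Complex Analysis, Operators, and Related Topics* (pp. 247–267). Basel: Birkhäuser.

Oleszkiewicz, K. (1999). Comparison of moments via Poincaré-type inequality. *Contemporary Mathematics, 234*, 135–148.

Rohe, K., and Zeng, M. (2023). Vintage factor analysis with varimax performs statistical inference. *Journal of the Royal Statistical Society B, 85*, 1037–1060.

Shen, Y., Xue, Y., Zhang, J., Letaief, K. B., and Lau, V. (2020). Complete dictionary learning via $\ell_p$-norm maximization. arXiv:2002.10043.

Spielman, D. A., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *Proceedings of the 25th Conference on Learning Theory*.

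Thurstone, L. L. (1947). *Multiple Factor Analysis*. Chicago: University of Chicago Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Zhai, Y., Yang, Z., Liao, Z., Wright, J., and Ma, Y. (2020). Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research, 21*(165), 1–68.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics, 38*, 894–942.
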